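# Minimax Simulators for Continually Robust Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy that is trained in simulation and deployed for a long time must cope with shifts in the parameters of the real system. Mueller et al. (2026) propose training under *stationary ambiguity*, and recommend a simulator that occasionally redraws its parameter. We determine how robust this makes the policy and whether any other method can do better. Our setting covers regular i.i.d. base simulators with $d$ parameters and finite-horizon control problems with path-dependent expected loss.

When real regimes last at least $n$ steps, the minimax regret per step is $(\Gamma+o(1))\log n/n$, where $\Gamma$ is the largest average cost of a cycle of regime shifts. A single stationary simulator attains this constant for all such control problems at once. The simulator that redraws its parameter has this property **if and only if $d\le3$**. In higher dimensions it loses a factor whose supremum over control problems is exactly $d/3$. The loss comes from small shifts, and a change to the jump distribution removes it.

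## 1 Introduction

Training a policy in simulation replaces the design of a decision rule by the design of a simulator. When the simulator's parameter is uncertain, the modeler must decide how to randomize it. If it is drawn once per path, the policy learns its value and then responds poorly to a change of regime.

Mueller et al. (2026) therefore ask that the simulator induce a stationary filter over the parameter. Their default is the *refresh latent model* (RLM), which at each step redraws the parameter from a distribution $\nu$ with probability $\alpha$. In their experiments, policies trained in the RLM remain robust over time. They give no general performance guarantee and leave the choice of the randomization process open.

It is not clear that this choice has a good answer. A simulator is usually shared by many control problems, such as the hedging problems for a book of payoffs, and each is sensitive to different features of the parameter. Each could require its own simulator, or a policy that no stationary simulator produces.

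We show that one simulator suffices. For a parameter in $\mathbb R^d$ and an exponent $\gamma\in(0,d]$, we modify the probability of a jump from $w$ to $w'$:

$$
\alpha\,\nu(dw')\quad\longrightarrow\quad\alpha\,|w-w'|^{\gamma-d}\,\nu(dw').
$$

The stationary law is still $\nu$, and a jump is shorter than $\delta$ with probability of order $\delta^\gamma$. The RLM is the case $\gamma=d$.

> **Main result.** With a suitable $\alpha$, training in this simulator yields an asymptotically minimax policy for every regular control problem if and only if $\gamma\le3$.

Our contributions are the following.

1. We find the exact first-order minimax regret under regime shifts, over all policies (Section 3).
2. We compute what one shift costs the trained policy, uniformly in the time of the shift and in the history before the preceding regime (Section 4.1).
3. We find the exact worst-case regret of each of these simulators and deduce the threshold $\gamma=3$ (Section 4.2).

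All proofs are in Appendix A.

## 2 Control under regime shifts

### 2.1 Setup

**Base simulator.** Let $\mathcal X\subset\mathbb R^d$ be compact and convex. Under a parameter $x\in\mathcal X$, the observations are i.i.d. on a Polish space, with law $P_x$ and density $p(\cdot\mid x)>0$.

**Assumption A.** The laws $P_x$ are distinct. The map $x\mapsto\log p(y\mid x)$ is $C^3$ near $\mathcal X$. On $\mathcal X$, its derivatives of orders one to three are bounded by a function $G(y)$ with $\sup_x\mathbb E_xe^{cG}<\infty$ for some $c>0$. The Fisher information $I(x)$ is positive definite.

Write $|v|_M^2=v^\top Mv$ and $\mathrm{KL}(x,z)=\mathrm{KL}(P_x\|P_z)$. Then $\mathrm{KL}(x,z)=\frac12|z-x|^2_{I(x)}+O(|z-x|^3)$. Both this divergence and the squared Hellinger distance are comparable to $|z-x|^2$.

**Control problem.** A *strategy* $a$ is an admissible rule for choosing predictable controls over a fixed horizon $T$. It incurs a loss $\ell_a(Y_{1:T})$ and does not affect the observations. Let $a^x$ be an optimal strategy under $x\in\mathcal X$, and define the regret

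$$R(x,a)=\mathbb E_x[\ell_a-\ell_{a^x}].$$

**Assumption B.** The control problem is *regular*, meaning that for some $C_0<\infty$:

- **(B1)** $\mathbb E\,\ell_a^2\le C_0$ for all strategies and all parameter sequences in $\mathcal X^T$.
- **(B2)** $\big(\mathbb E_x|\ell_a-\ell_{a^x}|^{3/2}\big)^{4/3}\le C_0R(x,a)$ for all $x$ and $a$.
- **(B3)** $R(x,a^z)=\frac12|z-x|^2_{H(x)}+o(|z-x|^2)$ uniformly in $x$, for a continuous symmetric matrix function $H$.

Condition (B2) is a weak form of the Bernstein condition of learning theory. The set of strategies may be infinite-dimensional.

**Example (quadratic hedging).** Take driftless Black–Scholes prices with uncertain volatility or covariance matrix, and a Lipschitz payoff $\psi(S_{1:T})$. A strategy consists of a bounded initial capital and dollar positions bounded by a multiple of $|S_{t-1}|$. The loss is the square of the hedging error $\mathcal E_a$.

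Let $\xi_t$ be the vector of simple returns. The optimal capital is $\mathbb E_x\psi$ and the optimal position is $\mathrm{Cov}_x(\xi_t)^{-1}\mathbb E_x[\psi\xi_t\mid Y_{<t}]$. Since $\psi$ is Lipschitz, both are admissible when the bounds are large enough. By orthogonality, $R(x,a)=\|\mathcal E_a-\mathcal E_{a^x}\|_2^2$.

All moments of $\mathcal E_a$ are uniformly bounded. This gives (B1), and it gives (B2) through $\|fg\|_{3/2}\le\|f\|_2\|g\|_6$. The first two $x$-derivatives of the optimal position are bounded by a multiple of $1+\max_{s<t}|S_s|$, which gives (B3).

**Real system.** The real observations are independent with $Y_t\sim P_{x_t}$. The unknown path $(x_t)_{t\ge1}$ takes values in a compact convex set $\mathcal X_0\subset\operatorname{int}\mathcal X$ with nonempty interior. Each regime lasts at least $n$ steps. Shifts may be arbitrarily small, and they follow no probabilistic model.

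As in a rolling backtest, a copy of the control problem starts at every date $t$. A *policy* chooses its strategy $a_t$ measurably from $\mathcal G_t=\sigma(Y_{\le t})$, possibly at random. Its worst-case regret is

$$
\mathcal R_n=\sup_{(x_t)}\ \limsup_{N\to\infty}\frac1N\sum_{t<N}\mathbb E\,R(x_{t+1},a_t).\tag{1}
$$

Each copy is evaluated in the regime in which it starts. Accounting for the copies that straddle a shift would change (1) by $O(1/n)$, which affects none of our results.

### 2.2 Randomization with local refreshes

Let $\nu$ be a positive continuous probability density on $\mathcal X$, and let $\gamma\in(0,d]$. The *local refresh model* draws $Y_t\sim P_{X_t}$, where

$$
X_t\mid X_{t-1}=w\ \sim\ \big(1-\alpha k(w,\mathcal X)\big)\delta_w+\alpha k(w,w')\,dw',
\qquad k(w,w')=|w-w'|^{\gamma-d}\nu(w').\tag{2}
$$

Here $k(w,B)=\int_Bk(w,w')\,dw'$. The chain is reversible with respect to $\nu$, so it induces stationary ambiguity in the sense of Mueller et al. (2026, Proposition 2).

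The *trained policy* chooses $a_t$ to minimize the simulator's conditional expectation of $\ell_a(Y_{t+1:t+T})$ given $\mathcal G_t$, up to an error $\alpha$. We write $\pi_t$ for the simulator's filter, which may have any initial value. We call $\alpha=\alpha_n$ *tuned* if

$$
\alpha_n=n^{-1+o(1)}\quad\text{and}\quad n\alpha_n\to0,\tag{3}
$$

as for $\alpha_n=1/(n\log n)$.

## 3 The price of continual robustness

After a shift from $z$ to $x\ne z$, a policy must notice that the regime has changed and then learn the new parameter. The coefficients of these two costs are

$$
\rho(z,x)=\frac{R(x,a^z)}{\mathrm{KL}(x,z)},\qquad e(x)=\tfrac12\operatorname{tr}\big(I(x)^{-1}H(x)\big).
$$

The real system cannot repeat its most expensive shift without first returning to where that shift started. The relevant constant is therefore a supremum over cycles $y_0,\dots,y_J=y_0$ in $\mathcal X_0$ with distinct consecutive points:

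$$
\Gamma=\sup_{\text{cycles}}\frac1J\sum_{j=1}^J\big[\rho(y_{j-1},y_j)+e(y_j)\big].\tag{4}
$$

**Theorem 1 (Minimax regret).** Under Assumptions A and B,

$$\lim_{n\to\infty}\frac n{\log n}\inf_{\text{policies}}\mathcal R_n=\Gamma.$$

Let $\lambda(x)$ be the largest eigenvalue of $I(x)^{-1}H(x)$, and let $\Lambda=\max_{\mathcal X_0}\lambda$. Short cycles of length two along the leading eigenvector show that

$$
\Gamma\ \ge\ \max_{\mathcal X_0}(\lambda+e)\ \ge\ \tfrac32\Lambda.\tag{5}
$$

## 4 Which simulators are minimax?

Assumptions A and B remain in force.

### 4.1 The cost of one shift

Suppose the true parameter is $z$ on $(\tau-n,\tau]$ and $x$ on $(\tau,\tau+n']$, where $n\le n'\le2n$. The points $z,x\in\mathcal X_0$, the times $\tau,n'$ and the filter $\pi_{\tau-n}$ may all depend arbitrarily on $n$. Put

$$\delta=|x-z|,\qquad\mathcal C_n=\sum_{t=\tau}^{\tau+n'-1}\mathbb E\,R(x,a_t).$$

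**Theorem 2 (Recovery from a shift).** Let $\alpha$ be tuned and suppose that $\log(1/\delta^2)/\log n\to\theta\in[0,\infty]$. The trained policy satisfies

$$
\frac{\mathcal C_n}{\log n}=\Big(1-\theta+\frac{\gamma\theta}2\Big)\rho(z,x)+(1-\theta)\,e(x)+o(1)\qquad\text{if }\theta<1.
$$

If $\theta\ge1$, which includes $z=x$, then $\mathcal C_n/\log n\le\frac\gamma2\lambda(x)+o(1)$.

Since the earlier filter is arbitrary, this guarantee does not weaken over time. For a fixed pair $z\ne x$ we have $\theta=0$, and the cost is exactly the summand in (4), whatever $\nu$ and $\gamma$ are. To first order, the simulators differ only on small shifts.

The formula has a simple interpretation. A shift of size $\delta$ can be dated only to within $\delta^{-2}$ steps. The simulator gives probability about $\alpha\delta^{\gamma-2}$ to a jump of that size in such a window, and the filter moves only when the evidence overcomes these odds.

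As $\theta$ increases, the detection cost in the worst direction changes at rate $(\gamma/2-1)\lambda$. The estimation cost falls at rate $e$, which can be as small as $\lambda/2$. The two rates balance at $\gamma=3$.

### 4.2 A threshold at three parameters

**Theorem 3 (Worst-case regret of the trained policy).** If $\alpha$ is tuned, the trained policy satisfies

$$\lim_{n\to\infty}\frac n{\log n}\mathcal R_n=\Gamma_\gamma:=\max\Big\{\Gamma,\ \frac\gamma2\Lambda\Big\}.$$

For every sequence $\alpha_n\to0$ with $\log(1/\alpha_n)=O(\log n)$, the lower limit is at least $\Gamma_\gamma$.

**Theorem 4 (Threshold).** For every base simulator satisfying Assumption A,

$$\sup\frac{\Gamma_\gamma}{\Gamma}=\max\Big\{1,\frac\gamma3\Big\},$$

where the supremum is over regular control problems with $\Gamma>0$.

> The RLM is minimax for all regular control problems exactly when $d\le3$. The local refresh model with $\gamma\le\min\{d,3\}$ is minimax for all of them in every dimension.

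**Example (trading an index).** Let $Y_t\sim N(x,\Sigma)$ be the returns of $d$ assets with unknown drifts. Consider a position $a$, from a large interval, in one portfolio $u\ne0$, with loss $a^2/2-a\,u^\top Y_1$. Then $H=uu^\top$, $\Lambda=u^\top\Sigma u$, $\rho\le\Lambda$ and $e=\Lambda/2$. The minimax constant is $3\Lambda/2$, while the RLM has constant $\max\{3,d\}\Lambda/2$. Its regret grows with the number of randomized parameters, although the decision depends on only one combination of them.

## 5 A recipe for randomization

1. Choose any positive continuous density $\nu$ on a region whose interior contains the plausible parameters.
2. Choose $\alpha$ slightly below the reciprocal of the shortest regime length, as in (3).
3. Use (2) with $\gamma\le\min\{d,3\}$.

To sample a jump from $w$, propose $w'=w+\operatorname{diam}(\mathcal X)\,V^{1/\gamma}\zeta$, with $V$ uniform on $[0,1]$ and $\zeta$ uniform on the unit sphere. Accept it with probability $\nu(w')/\max\nu$. This produces (2) up to a constant factor in $\alpha$.

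No step depends on the control problem. The base simulators BS-Vol and BS-Cov of Mueller et al. have one and three parameters, so the RLM needs no modification there. A covariance matrix for three assets already has six.

## 6 Alternative approaches and related work

### 6.1 Autoregressive randomization

Stationarity alone does not give the minimax rate. In the Gaussian investment example of Mueller et al., an AR(1) drift yields a policy of the form

$$U_{t+1}=\beta U_t+(1-\beta)(u_0+gY_t),\qquad|\beta|<1.$$

The regret in that example is at least a constant times $(U-a^x)^2$. Suppose some tuning gave $\mathcal R_n=o(n^{-1/2})$. Constant paths force $u_0+gx\to a^x$, so $g$ has a nonzero limit. The variance $g^2\sigma^2(1-\beta)/(1+\beta)$ then forces $1-\beta=o(n^{-1/2})$.

Thus $\mathbb EU_t$ moves by $o(n^{-1/2})$ per step, and each shift between two fixed regimes costs at least a constant times $\sqrt n$. This is a contradiction, so the regret is at least of order $n^{-1/2}$.

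### 6.2 Related work

**Domain randomization.** Chen et al. (2022) bound the sim-to-real gap of randomized training, and Fujinami et al. (2025) prove its sample efficiency in linear quadratic control. Both consider a fixed real parameter. The trace in $e(x)$ also governs the optimal excess cost in Wagenmaker et al. (2021) and Fujinami et al.

**Piecewise stationary sources.** For logarithmic loss, Merhav (1993) and Shamir and Merhav (1999) identified the cost $(1+d/2)\log n$ per regime. This corresponds to $\rho=\lambda=1$ and $e=d/2$. There $\Gamma>d\Lambda/2$, so logarithmic loss cannot reveal the threshold.

For tracking a sub-Gaussian mean under squared loss, Gafni et al. (2026) give logarithmic upper and lower bounds without matching constants. Unlike us, they need no minimum regime length. Banerjee et al. (2016) and Dahlin et al. (2022) use change detection to switch between controllers.

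**Detection and filtering.** The ratio in $\rho$ goes back to Lorden (1971). Such ratios also determine the filtering error for slow finite Markov chains (Khasminskii and Zeitouni, 1996). The RLM filter is the recursion of Bayesian online changepoint detection (Adams and MacKay, 2007) and a version of fixed share (Herbster and Warmuth, 1998). Densities with a pole at zero are familiar as shrinkage priors (Carvalho et al., 2010).

Our proofs use the change of measure of Lai (1998) and the standard redundancy bound for Bayesian mixtures (see Clarke and Barron, 1990). To our knowledge, the cycle formula for general control problems, its attainment by one simulator and the dimension threshold are new.

## 7 Conclusion

For regular problems with rare regime shifts, training under stationary ambiguity can match the best possible policy to first order. Within the family (2), whether it does so for every problem depends only on the probability of small jumps.

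The results are asymptotic and concern optimally trained policies with access to the full history. They do not cover spectral risk measures, base simulators with memory such as the Heston model, or arbitrarily short regimes. These are natural directions for further work.

## Appendix A Proofs

We first reduce regret to the mean of the filter. We then describe the filter precisely during a detection phase and an estimation phase. These phases use up almost all of an upper bound on the simulator's cumulative prediction error, so the remaining dates contribute little regret.

Throughout, $L=\log n$ and $n$ is large. Constants $c,C>0$ may change from line to line. They do not depend on $n$, the regimes or the initial filter.

### A.1 From beliefs to regret

**Lemma 1.** Let $\pi$ be a probability measure on $\mathcal X$ and let $x\in\mathcal X_0$. Put $v=\int(w-x)\,\pi(dw)$ and $W=\int|w-x|^3\pi(dw)$.

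(a) There is a nondecreasing $\omega$ with $\omega(0+)=0$ such that $|R(x,a)-R(x,a^z)|\le\omega(R(z,a))$ for all $x,z,a$.

(b) If $a$ minimizes $\int\mathbb E_w\ell_a\,\pi(dw)$ up to an error $\beta$, then for every $\eta>0$,

$$\big|R(x,a)-\tfrac12|v|^2_{H(x)}\big|\le\eta|v|^2+C_\eta(W+\beta).$$

(c) If $q$ is within total variation distance $\beta$ of $\int P_w\,\pi(dw)$, then

$$\mathrm{KL}(P_x\|q)\ge\tfrac12|v|^2_{I(x)}-C(W+\beta).$$

*Proof.* Fix $z\in\mathcal X$. Let $f=\ell_a-\ell_{a^z}$, $g(w)=\mathbb E_wf$ and $s=(\mathbb E_z|f|^{3/2})^{2/3}$. Then $g(x)=R(x,a)-R(x,a^z)$, and $s^2\le C_0g(z)$ by (B2).

(a) The likelihood ratio of $x$ to $z$ is at most $\exp(C\sum_{i\le T}G(Y_i))$. Splitting according to whether this sum exceeds $M$, and using (B1), gives $|g(x)|\le e^{CM}s+CM^{-1/2}$. Take the infimum over $M$.

(b) By (B1) and Hölder's inequality, $w\mapsto f\prod_ip(y_i\mid w)^{2/3}$ is Lipschitz in $L^{3/2}$. Hence $(\mathbb E_w|f|^{3/2})^{2/3}\le s+C|w-z|$. Differentiating under the integral and applying Hölder's inequality again,

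$$|\nabla g(w)|+|\nabla^2g(w)|\le C(s+|w-z|).$$

Take $z=x+v$, the mean of $\pi$. Integrating the Taylor expansion of $g$ at $z$ removes the linear term, so

$$\beta\ge\int g\,d\pi\ge g(z)-Cs\int|w-z|^2\pi(dw)-CW.$$

The square of the last integral is at most $CW$. Since $s^2\le C_0g(z)$, it follows that $g(z)+s^2\le C(W+\beta)$. Using $|v|^3\le W$, we get

$$|g(x)|\le g(z)+C|v|s+C|v|^3\le\tfrac\eta2|v|^2+C_\eta(W+\beta).$$

Finally, (B3) and the boundedness of $R$ give $|R(x,a^z)-\frac12|v|^2_{H(x)}|\le\frac\eta2|v|^2+C_\eta|v|^3$.

(c) Let $\phi$ be $-v^\top\nabla\log p(\cdot\mid x)$ truncated to $[-1,1]$. The variational formula for relative entropy gives $\mathrm{KL}(P_x\|q)\ge\mathbb E_x\phi+1-\mathbb E_qe^\phi$. Since $|e^\phi-1|\le C|v|G$, Taylor expansion in $w$ and in $\phi$ yields

$$
\int\mathbb E_we^\phi\,\pi(dw)=\mathbb E_xe^\phi-|v|_{I(x)}^2+O(W),\qquad
\mathbb E_x[e^\phi-1-\phi]=\tfrac12|v|_{I(x)}^2+O(W).
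$$

Replacing the mixture by $q$ costs $O(\beta)$. ∎

The functions $x\mapsto\mathbb E_x\ell_a$ are uniformly Lipschitz. Together with (a) and (B3), this shows that $\rho$ is bounded and is continuous off the diagonal.

The simulator jumps within $T$ steps with probability $O(\alpha)$. Thus (b) applies to the trained policy, and (c) to the simulator's forecast $q_t$ of $Y_{t+1}$, with $\pi=\pi_t$ and $\beta=O(\alpha)$.

### A.2 Concentration of the filter

Sections A.2–A.5 use the setting of Section 4.1, conditionally on $\mathcal G_{\tau-n}$. In A.2 and A.3 we assume only that $n^{-A}\le\alpha\le n^{-1+o(1)}$ for a constant $A$. We call a quantity *negligible* if it is $O(n^{-A-d-10})$.

Let $\Pi_t$ be the simulator's posterior on latent paths, and let $Q_w$ be the law of the chain started at $w$. Define

$$
v_t=\int(w-x)\,\pi_t(dw),\qquad W_t=\int|w-x|^3\pi_t(dw),\qquad
Z_{s,t}(X)=\prod_{s<i\le t}\frac{p(Y_i\mid X_i)}{p(Y_i\mid x_i)}.
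$$

We write $Z_{s,t}(w)$ for a constant path. For a ball $B$ of radius $r$,

$$
k(w,B)\le Cr^\gamma,\qquad\text{and}\qquad k(w,B)\le Cr^d\inf_Bk(w,\cdot)\ \text{ if }B\subset\mathcal X.\tag{6}
$$

The second bound follows from the first when $w$ is within $2r$ of the center. Otherwise $k(w,\cdot)$ varies by a bounded factor on $B$.

There is an event $\Omega_n$, whose complement has negligible probability, on which the following hold for all $w\in\mathcal X$ and all intervals $(s,t]\subset(\tau-n,\tau+n']$. Sums run over the interval and $j=t-s$.

$$\log Z_{s,t}(w)\le CL-c\sum|w-x_i|^2,\qquad\sum G(Y_i)\le C(j+L),\tag{7}$$

$$\Big|\sum\nabla\log p(Y_i\mid x_i)\Big|+\Big|\sum\big(\nabla^2\log p(Y_i\mid x_i)+I(x_i)\big)\Big|\le C(\sqrt{jL}+L).\tag{8}$$

The bounds on the sums follow from Bernstein's inequality and a union bound. For the likelihood, use $\mathbb EZ_{s,t}(w)^{1/2}\le\exp(-c\sum|w-x_i|^2)$ on a $1/n$-net, and extend to all $w$ by the bound on $\sum G$.

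Suppose that $J\ge\max\{t-s,L\}$ and $|w-x_i|\le r$ on $(s,t]$. Taylor expansion on each side of $\tau$ then gives, on $\Omega_n$,

$$|\log Z_{s,t}(w)|\le C\big(r\sqrt{JL}+r^2J\big).\tag{9}$$

**Lemma 2 (Typical paths).** For $\varepsilon\in(0,1)$ there are constants $K,C_1$ with the following property. Call a latent path *typical* on $(s,t]$ if it has at most $K$ jumps there and $\sum_{s<i\le t}|X_i-x_i|^2\le C_1L$. If $(s,t]\subset(\tau-n,\tau+n']$ and $t-s\le2n^{1-\varepsilon}$, then $\mathbb E\,\Pi_t(\text{not typical})$ is negligible.

*Proof.* Start Bayes' formula from $\pi_s$. Consider the paths that jump to within $1/n$ of the true parameter at time $s+1$, do so again at the shift if it lies in the window, and make no other jump. By (9), they make the normalizing constant at least $n^{-C}$ on $\Omega_n$.

Paths with more than $K$ jumps have expected unnormalized weight at most $(C\alpha n^{1-\varepsilon})^{K+1}$. This is below any prescribed power of $n$ when $K$ is large. By (7), every other path that is not typical has $Z_{s,t}\le\exp(C(K+1)L-cC_1L)$. Choose $C_1$ large. ∎

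We will use the following comparison twice. Let $t-s\le n^{1-\varepsilon}$, let $E$ be an event for $X_{\le s}$, and let $F$ be an event for $X_{s:t}$. Put $\mu=\Pi_s(X_s\in\cdot\mid E)$. If $\int Z_{s,t}(w)\,\mu(dw)\ge\zeta$ on $\Omega_n$ for a constant $\zeta>0$, then

$$\mathbb E[\Pi_t(E\cap F);\Omega_n]\le2\zeta^{-1}\sup_wQ_w(F).\tag{10}$$

Indeed,

$$\Pi_t(F\mid E)=\frac{\int Q_w[Z_{s,t}(X)1_F]\,\mu(dw)}{\int Q_w[Z_{s,t}(X)]\,\mu(dw)}.$$

Paths without jumps make the denominator at least $\zeta/2$. Given $\mathcal G_s$, the numerator has mean $\int Q_w(F)\,\mu(dw)$.

**Lemma 3 (False alarms).** Fix $\varepsilon\in(0,1)$. Let $\tau\le t\le\tau+n'$ and $1\le N\le n^{1-\varepsilon}$, and suppose that $|x_i-y|^2\le L/N$ on $(t-N,t]$. For $b\ge2$ put $r_*^2=C_2b^{K+1}L/N$, where $C_2$ is a large constant. Then for $r\ge r_*$,

$$\mathbb E\,\pi_t(r<|w-y|\le2r)\le Ce^{CL/\sqrt b}\,\alpha L\,r^{\gamma-2},\tag{11}$$

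and consequently

$$\mathbb E\int_{|w-y|>r_*}|w-y|^2\,\pi_t(dw)\le Ce^{CL/\sqrt b}\,\alpha L.\tag{12}$$

The constants do not depend on $b$. In particular, the exponential factor is bounded for $b=L^2$.

*Proof.* We may assume $r\le\operatorname{diam}\mathcal X$. A typical path on $(t-N,t]$ has $\sum|X_i-y|^2\le C_3L$. Let $J_l=\lfloor Nb^{l-K-1}\rfloor$ for $0\le l\le K+1$. For large $C_2$ we have $J_0>\max\{L,C_3L/r^2\}$.

A typical path has no jump in one of the $K+1$ blocks $(t-J_{l+1},t-J_l]$. It therefore lies in one of the events

$$E_l=\{|X_{t-J_l}-y|^2\le CL/J_{l+1}\},\qquad0\le l\le K.$$

If also $r<|X_t-y|\le2r$, then the path jumps into $B(y,2r)$ during the last $C_3L/r^2$ steps. Call this event $F$. By (6), $Q_w(F)\le C\alpha Lr^{\gamma-2}$.

By (9), inequality (10) applies to $E_l$ with $s=t-J_l$ and $\zeta=e^{-CL/\sqrt b}$. Summing over $l$ gives (11), whose right side absorbs the negligible terms because $r\ge n^{-1/2}$. Summing over dyadic $r$ gives (12), since $\gamma>0$. ∎

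### A.3 The two phases after a shift

In this subsection $\theta<1$. Put

$$\Delta=\log(1/\alpha)+(\gamma-2)\log(1/\delta),$$

which is comparable to $L$.

Let $\mathbb P^z$ be the law under which the shift does not occur. On $\mathcal G_{\tau+m}$, the variable $\log(d\mathbb P/d\mathbb P^z)$ has $\mathbb P$-mean $m\,\mathrm{KL}(x,z)$ and variance at most $Cm\delta^2$. Hence, for $E\in\mathcal G_{\tau+m}$ and $u>0$,

$$\mathbb P(E)\le e^{m\mathrm{KL}(x,z)+u}\,\mathbb P^z(E)+Cm\delta^2/u^2.\tag{13}$$

**Lemma 4 (Detection phase).** Fix $\varepsilon>0$. Uniformly over $0\le m\le(1-\varepsilon)\Delta/\mathrm{KL}(x,z)$,

$$\int|w-z|^2\pi_{\tau+m}(dw)=o_{\mathbb P}(\delta^2).$$

*Proof.* Choose $\varepsilon_0>0$ with $\delta^2\ge n^{-1+2\varepsilon_0}$. Apply (12) with $y=z$, $N=\lfloor L/\delta^2\rfloor$ and $b=L^2$. For some constant $A_1$, the region $|w-z|>\delta L^{A_1}$ contributes at most $C\alpha L=o(\delta^2)$ in expectation. The region $|w-z|\le\delta/L$ contributes $o(\delta^2)$.

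For the region in between, apply (11) under $\mathbb P^z$, with $N=\lfloor n^{1-\varepsilon_0}\rfloor$ and $b=L^2$. The mass of this region has $\mathbb P^z$-expectation at most $e^{-\Delta}L^{O(1)}$. By Markov's inequality and (13) with $u=\varepsilon\Delta/2$, the mass exceeds $L^{-2A_1-1}$ with $\mathbb P$-probability $o(1)$. ∎

**Lemma 5 (Estimation phase).** Fix $\varepsilon>0$, let $t=\tau+m$, and put

$$\hat x=x+\frac1mI(x)^{-1}\sum_{\tau<i\le t}\nabla\log p(Y_i\mid x).$$

Uniformly over $\delta^{-2}n^\varepsilon\le m\le n^{1-\varepsilon}$,

$$v_t=\hat x-x+o_{\mathbb P}(m^{-1/2}),\qquad W_t=o_{\mathbb P}(1/m).$$

*Proof.* We work on $\Omega_n$ and apply Lemma 2 to $(\tau-m,t]$. With $C_4$ large, put

$$J_l=\lfloor mL^{6(l-K-1)}\rfloor,\qquad r_l^2=C_4L/J_{l+1},\qquad j_0=\lceil C_4L/\delta^2\rceil.$$

For $0\le l\le K$ we have $r_l=L^{O(1)}m^{-1/2}\le\delta n^{-\varepsilon/3}$. Also $j_0=o(m)$. We need two facts.

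(i) A typical path cannot stay in $B(x,\delta/2)$ throughout $(\tau-j_0,\tau]$, because $j_0\delta^2/4>C_1L$.

(ii) If $\tau-j_0\le s<s'\le\tau+J_l$, then $\log Z_{s,s'}$ oscillates by $o(1)$ on $B(x,Lr_l)$. Indeed, by (7) and (8) its gradient there is at most $C(L/\delta+\sqrt{J_lL}+Lr_lJ_l)$, which is $o(1/(Lr_l))$.

*Step 1: there is no late jump.* A typical path has no jump in $(\tau+J_l,\tau+J_{l+1}]$ for some $l\le K$. By (i), it then lies in

$$E_l=\{X_{\tau+J_l}\in B(x,r_l),\ \text{and there is a jump in }(\tau-j_0,\tau+J_l]\}.$$

Let $\mu$ be the law of $X_{\tau+J_l}$ under $\Pi_{\tau+J_l}(\cdot\mid E_l)$. Condition further on the time and the origin $w$ of the last jump. The resulting density on $B(x,r_l)$ is proportional to $k(w,\cdot)$ times a likelihood and the probability of no further jump. Both factors are constant up to $1+o(1)$, by (ii) and because $\alpha m\to0$.

By (6), $\mu$ therefore has density at least $cr_l^{-d}$ on $B(x,r_l)$. By (9), $Z_{\tau+J_l,t}\ge c$ on $B(x,(mL)^{-1/2})$. So (10) applies with $\zeta=L^{-O(1)}$ to the event of a jump after $\tau+J_l$.

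Thus, outside a set of expected posterior mass $\alpha mL^{O(1)}\le n^{-\varepsilon/2}$, the path is typical and its last jump occurs at some $s\in(\tau-j_0,\tau+J_K]$. Typicality then gives $X_t\in B:=B(x,r_K)$.

*Step 2: the likelihood is Gaussian.* Expand $\log Z_{\tau,t}$ using (7) and (8), and then apply (ii). For every $s\in(\tau-j_0,\tau+J_K]$, uniformly on $B$,

$$Z_{s-1,t}(w)\ \propto\ (1+o(1))\exp\big(-\tfrac m2|w-\hat x|^2_{I(x)}\big).\tag{14}$$

For large $C_4$, (8) gives $|\hat x-x|\le r_K/2$. In particular, $\int_BZ_{s-1,t}\ge cm^{-d/2}\sup_BZ_{s-1,t}$.

*Step 3: the last jump starts far from $B$.* Let $B'=B(x,Lr_K)$, and consider the paths from Step 1 with $X_{s-1}\in B'$. By (i), their preceding jump occurs at some $s'\in(\tau-j_0,s)$. Fix $s'$ and the path before it, which ends at some $w$. By (ii), the total weight of these continuations is at most

$$\alpha k(w,B')\cdot C\alpha m\cdot\sup_BZ_{s'-1,t}.$$

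Compare them with the continuations that jump into $B$ at time $s'$ and never jump again. By (6) and Step 2, those have weight at least

$$c\,\alpha k(w,B')\,(Lr_K)^{-d}m^{-d/2}\sup_BZ_{s'-1,t}.$$

The comparison events are disjoint for different $s'$. Hence the paths under consideration have posterior mass at most $\alpha mL^{O(1)}\le n^{-\varepsilon/2}$.

*Step 4: the mean.* Let $S$ be the event that the last jump occurs in $(\tau-j_0,\tau+J_K]$, starts outside $B'$ and lands in $B$. We have shown that $\mathbb E\,\Pi_t(S^c)\le Cn^{-\varepsilon/2}$.

For $w\notin B'$, the density $k(w,\cdot)$ is constant on $B$ up to a factor $1+o(1)$. By (14), the posterior mean of $X_t$ given $S$ is therefore $\hat x+o(m^{-1/2})$.

Finally, apply (12) with $y=x$, $N=m$ and $b=L^2$. It gives $r_*=L^{O(1)}m^{-1/2}$ and

$$V:=\int_{|w-x|>r_*}|w-x|^2\pi_t(dw)=o_{\mathbb P}(1/m).$$

The contribution of $S^c$ to $v_t$ is at most $r_*\Pi_t(S^c)+\sqrt V$, and $W_t\le r_*^3+CV$. Both claims follow. ∎

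### A.4 Bounds over the whole regime

Now let $\alpha$ be tuned, and put $D_t=\mathrm{KL}(P_x\|q_t)$.

**Lemma 6.** (a) For each fixed $M\ge1$,

$$\sum_{0\le m<n'}\mathbb EW_{\tau+m}\le C\delta L+o(L),\qquad\sum_{ML\le m<n'}\mathbb EW_{\tau+m}\le CL/\sqrt M+o(L).$$

(b) For $\varepsilon\in(0,\frac14)$ and $\bar\delta=\max\{\delta,n^{-1/2+\varepsilon}\}$,

$$\sum_{0\le m<n'}\mathbb ED_{\tau+m}\le\log\frac1\alpha+(\gamma-2)\log\frac1{\bar\delta}+\frac d2\log(n\bar\delta^2)+o(L).$$

*Proof.* (a) Lemma 3 applies with $y=x$ and $N=\lfloor\min\{\max\{m,L/\delta^2\},n^{0.9}\}\rfloor$. It gives

$$\mathbb EW_{\tau+m}\le C(b^{K+1}L/N)^{3/2}+Ce^{CL/\sqrt b}\alpha L.$$

For $m>\sqrt n$, take $b=L^2$. These terms sum to $o(1)+O(n\alpha L)=o(L)$.

For $m\le\sqrt n$, take $b$ constant and so large that $e^{CL/\sqrt b}\le n^{1/4}$. Up to a total error $o(1)$, these terms are at most $C\min\{\delta^2,L/m\}^{3/2}$. Summation gives both bounds.

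(b) By the chain rule and Jensen's inequality, for any set $S$ of latent paths,

$$\mathbb E\Big[\sum_mD_{\tau+m}\Bigm|\mathcal G_\tau\Big]\le-\log\Pi_\tau(S)+\sup_{X\in S}\sum_{\tau<i\le\tau+n'}\mathrm{KL}(x,X_i).$$

Let $S$ consist of the paths with $X_\tau\in B(z,\bar\delta)$ that jump exactly once in $(\tau,\tau+n']$, do so within the first $\lceil\bar\delta^{-2}\rceil$ steps, and land in $B(x,n^{-1/2})$. The supremum is $O(1)$, and

$$\Pi_\tau(S)\ge c\,\pi_\tau(B(z,\bar\delta))\,\alpha\,\bar\delta^{\gamma-d-2}n^{-d/2}.$$

By (12) with $y=z$, $N=\lfloor n^{1-\varepsilon}\rfloor$ and $b=L^2$, we have $\pi_\tau(B(z,\bar\delta))\ge\frac12$ with probability $1-o(1)$. On the complementary event, use instead the paths whose only jump is into $B(x,n^{-1/2})$ at time $\tau+1$. They give the bound $O(L)$. ∎

### A.5 Proof of Theorem 2

It suffices to consider subsequences along which $z$ and $x$ converge. Lemma 1(b) and (c) give, for every $\eta>0$,

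$$R(x,a_t)\le(\lambda(x)+\eta)D_t+C_\eta(W_t+\alpha).\tag{15}$$

If $\theta\ge1$, Lemma 6 gives $\sum\mathbb EW_t=o(L)$ and $\sum\mathbb ED_t\le(\gamma/2+(d+2)\varepsilon+o(1))L$. Sum (15) and let $\varepsilon,\eta\downarrow0$.

Now let $\theta<1$ and fix $\varepsilon<(1-\theta)/4$. The ranges of $m$ in Lemmas 4 and 5 are disjoint. For dates in either range, choose events $E_t$ whose probabilities tend uniformly to one, and on which the $o_{\mathbb P}$ terms are deterministic $o$ terms. Put $E_t=\emptyset$ at all other dates.

*Detection phase.* On $E_t$,

$$D_t\ge(1-o(1))\,\mathrm{KL}(x,z),\qquad R(x,a_t)=R(x,a^z)+o(\delta^2).$$

If $\delta\to0$, this follows from Lemma 1(b) and (c), since $v_t=z-x+o(\delta)$ and $W_t+\alpha=o(\delta^2)$. Otherwise, the first claim follows from lower semicontinuity of relative entropy. For the second, Lemma 1(b) at $z$ gives $R(z,a_t)\to0$, and Lemma 1(a) applies.

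These events thus contribute at least $(1-\varepsilon)\Delta-o(L)$ to $\sum\mathbb ED_t$. They contribute $(1-\varepsilon)\rho(z,x)\Delta+o(L)$ to $\mathcal C_n$.

*Estimation phase.* The vector $\sqrt m(\hat x-x)$ is centered, with covariance $I(x)^{-1}$ and bounded fourth moment. Lemmas 1 and 5 give

$$\mathbb E[D_t;E_t]\ge\frac{d/2-o(1)}m,\qquad\mathbb E[R(x,a_t);E_t]=\frac{e(x)+o(1)}m.$$

The sum of $1/m$ over this phase is $(1-\theta-2\varepsilon+o(1))L$.

*Everything else.* Lemma 6(b) bounds $\sum\mathbb ED_t$ by $\Delta+\frac d2(1-\theta)L+o(L)$. Subtracting the two phases leaves

$$\sum_t\mathbb E[D_t;E_t^c]\le C\varepsilon L+o(L),\tag{16}$$

with $C$ independent of $\varepsilon$. By (15), it remains to bound $\sum\mathbb E[W_t;E_t^c]$. If $\delta\to0$, this sum is $o(L)$ by Lemma 6(a).

Suppose instead that $\delta$ has a positive limit. The detection phase has $O(L)$ dates and contributes $o(L)$. The dates with $m\ge ML$ contribute at most $CL/\sqrt M+o(L)$. For the dates in between, we use the following bound, valid for each $\eta>0$ and large $n$:

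$$W_t\le\eta+C_\eta\big(D_t+\mathbb E[D_{t+1}\mid\mathcal G_t]\big).$$

To prove it, note that the bracket is the relative entropy of $P_x^{\otimes2}$ with respect to the simulator's two-step forecast. That forecast is within $O(\alpha)$ of $\int P_w^{\otimes2}\pi_t(dw)$ in total variation. The distance between $P_x^{\otimes2}$ and $\int P_w^{\otimes2}\pi(dw)$ is continuous in $(x,\pi)$. If it vanishes, then $\int(P_w(B)-P_x(B))^2\pi(dw)=0$ for all Borel sets $B$, so $\pi$ is the point mass at $x$. Compactness and Pinsker's inequality give the bound.

At these intermediate dates $E_t=E_{t+1}=\emptyset$, so (16) applies. Altogether,

$$\limsup_n\frac1L\sum_t\mathbb E[W_t;E_t^c]\le C/\sqrt M+\eta M+C_\eta\varepsilon.$$

Let $\varepsilon\downarrow0$, then $\eta\downarrow0$, then $M\to\infty$. Since $\Delta=(1-\theta+\gamma\theta/2+o(1))L$, the theorem follows. ∎

For fixed $z\ne x$, the estimation phase starts after $m=L^2$. The same argument therefore shows that

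$$\sum_{0\le m\le L^2}\mathbb E\,R(x,a_{\tau+m})=(\rho(z,x)+o(1))L.\tag{17}$$

### A.6 The lower bound in Theorem 1

Fix any policy. By continuity, it suffices to consider a cycle of interior points of $\mathcal X_0$, extended periodically to $(y_j)_{j\ge0}$. Let $\eta>0$ be so small that the closed balls $B(y_j,\eta)$ lie in $\mathcal X_0$ and consecutive balls are disjoint. Put $u=\lfloor\eta n\rfloor$ and $t_j=j(n+u)$.

Draw independently $\xi_j$ uniformly from $B(y_j,\eta)$ and $\tau_j$ uniformly from $\{t_j,\dots,t_j+u-1\}$, with $\tau_0=0$. Let the parameter be $\xi_j$ on $(\tau_j,\tau_{j+1}]$. Every such path is admissible. We count regret on disjoint sets of dates.

*Estimation.* Consider $t=\tau_j+m$ with $n^\eta\le m<n$. Reveal all shift times and all regime values except $\xi_j$. Its posterior $\pi$ is then based on $m$ i.i.d. observations. Let $\bar w$ be the posterior mean.

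Apply Lemma 1(b) at $x=w$, integrate over $\pi(dw)$, and let $\beta\downarrow0$. For every $\eta'>0$,

$$\inf_a\int R(w,a)\,\pi(dw)\ge\int\Big(\tfrac12|w-\bar w|^2_{H(w)}-\eta'|w-\bar w|^2-C_{\eta'}|w-\bar w|^3\Big)\pi(dw).$$

Use (7) and (8) with $m$ in place of $n$, for $\xi_j$ in the interior of its ball. With probability tending to one, $\pi$ has mass at most $m^{-2}$ outside a ball of radius $C\sqrt{\log m/m}$ around $\xi_j$. Inside that ball it has the Gaussian form (14).

Hence $m$ times the right side converges in probability to $e(\xi_j)-O(\eta')$. Since regret is nonnegative, Fatou's lemma shows that these dates cost at least $(1-\eta)(\mathbb Ee(\xi_j)-o(1))L$ in total.

*Detection.* Condition on all the variables defining the path except $\tau_j$. Write $z=\xi_{j-1}$ and $x=\xi_j$, and put $m_1=\lfloor(1-\eta)L/\mathrm{KL}(x,z)\rfloor$. Fix a date

$$t\in[t_j+m_1,\ t_j+(1-\eta)u-1].$$

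We count its regret only when $\tau_j>t-m_1$. The current regime then has age greater than $n$ or less than $m_1$, so nothing is counted twice. Let $\epsilon_t=\mathbb P^z(R(z,a_t)>\eta)$.

- If $\epsilon_t\ge L^2/n$, the event $\{\tau_j>t\}$ has probability at least $\eta$ and contributes at least $\eta^2L^2/n$.
- If $\epsilon_t<L^2/n$, then (13) gives $\mathbb P(R(z,a_t)>\eta\mid\tau_j=t-m)=o(1)$, uniformly over $0\le m<m_1$. By Lemma 1(a), these values of $\tau_j$ contribute at least $(m_1/u)\big(R(x,a^z)-\omega(\eta)-o(1)\big)$.

For large $n$ the second bound is the smaller one. Summing it over $t$ gives at least

$$(1-\eta)^2\,\frac{R(x,a^z)-\omega(\eta)}{\mathrm{KL}(x,z)}\,L-o(L).$$

There is one shift per $n+u$ dates. Regret is bounded, so by the reverse Fatou lemma the supremum in (1) is at least the long-run average under the random path. Let $n\to\infty$ and then $\eta\downarrow0$, and take the supremum over cycles. This gives $\liminf(n/L)\inf\mathcal R_n\ge\Gamma$. ∎

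The matching upper bound follows from (5) and the upper bound in Theorem 3, with $\gamma=1$.

### A.7 Proof of Theorem 3

*Upper bound.* Cut each regime into pieces with lengths in $[n,2n]$, so that consecutive pieces may carry the same parameter. Let $f_n(z,x)$ be the supremum of $\mathcal C_n/L$ over $\tau$, $n'$ and the initial filter. By Theorem 2, applied along subsequences, the $f_n$ are uniformly bounded. Moreover, if $(z_n,x_n)\to(z,x)$, then

$$
\limsup_nf_n(z_n,x_n)\le f(z,x):=\begin{cases}\rho(z,x)+e(x),&z\ne x,\\ \Gamma_\gamma,&z=x.\end{cases}
$$

On the diagonal we used $\limsup\rho(z_n,x_n)\le\lambda(x)$, together with $(1-\theta)(\lambda+e)+\theta\gamma\lambda/2\le\Gamma_\gamma$ for $\theta\in[0,1]$.

For each $n$, choose a path and a horizon $N\ge n^2$ whose average regret is at least $\mathcal R_n-1/n$. Let $\mu_n$ be the empirical distribution of the parameter pairs of consecutive pieces up to time $N$. There are at most $N/n$ pairs, and the first piece costs $O(n)$. Therefore

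$$(n/L)\,\mathcal R_n\le\int f_n\,d\mu_n+o(1).$$

Along a subsequence attaining the upper limit, $\mu_n$ converges weakly to a measure $\mu$ with equal marginals. By Skorokhod representation and the reverse Fatou lemma, the upper limit is at most $\int f\,d\mu$.

The off-diagonal part of $\mu$ also has equal marginals. If it is nonzero, then after normalization it is the law of two consecutive states of a stationary Markov chain. Any $J$-step trajectory of this chain can be closed into a cycle with at most one further edge. Costs are nonnegative, so the trajectory costs at most $(J+1)\Gamma$.

Taking expectations and letting $J\to\infty$ shows that the off-diagonal average of $f$ is at most $\Gamma$. Thus $\int f\,d\mu\le\Gamma_\gamma$.

*Lower bound.* By A.6, it remains to obtain $\gamma\Lambda/2$ when $\Lambda>0$. Pass to a subsequence with $\alpha=n^{-\chi+o(1)}$, where $0\le\chi<\infty$.

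Suppose $\chi\ge1$. Fix an interior point $x$, a leading unit eigenvector $v$ of $I(x)^{-1}H(x)$, and $\theta\in(0,1)$. Let the parameter alternate between $x$ and $x+n^{-\theta/2}v$ every $n$ steps. By Lemmas 4 and 1(b), each regime after the first costs at least

$$(1-\varepsilon)\lambda(x)\Delta-o(L)\ \ge\ (1-\varepsilon)\,\lambda(x)\,(1-\theta+\gamma\theta/2)\,L-o(L).$$

Let $\varepsilon\downarrow0$ and $\theta\uparrow1$, and take the supremum over $x$.

Suppose $\chi<1$. Choose integers $n_1$ with $\alpha\sim1/(n_1\log n_1)$, so that $\alpha$ is tuned for $n_1$. Fix $z,x$ with $R(x,a^z)>0$, and fix $\varepsilon>0$ with $\chi(1+4\varepsilon)<1$. Choose $\eta>0$ with

$$(1+\varepsilon)\big(R(x,a^z)-\omega(\eta)\big)>R(x,a^z),$$

and put $m_2=\lfloor(1+\varepsilon)\log n_1/\mathrm{KL}(x,z)\rfloor$.

Consider the constant path $z$. We claim that for large $n$ and every $\tau\ge n_1$, some $m\le m_2$ satisfies

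$$\mathbb P^z(R(z,a_{\tau+m})>\eta)>n_1^{-1-3\varepsilon}.$$

Otherwise, (13) would make all these probabilities $o(1)$ under a shift to $x$ at $\tau$. Lemma 1(a) and the choice of $\eta$ would then contradict (17), applied with $n_1$ in place of $n$.

On the constant path, every block of $m_2+1$ dates after $n_1$ therefore costs at least $\eta n_1^{-1-3\varepsilon}$. Hence $\mathcal R_n\ge\alpha^{1+4\varepsilon}$ for large $n$, and $(n/L)\mathcal R_n\to\infty$. ∎

### A.8 Proof of Theorem 4

By (5), $1\le\Gamma_\gamma/\Gamma\le\max\{1,\gamma/3\}$. It suffices to construct regular problems with $\Gamma/\Lambda\to3/2$.

Fix $x_0\in\mathcal X_0$. Let $\varphi$ be the sign of the first coordinate of the score at $x_0$, and put $\mu(x)=\mathbb E_x\varphi$. Then $\nabla\mu(x_0)\ne0$. For $h>0$, take $T=1$ and

$$b_h(u)=\Big(1-\frac{|u-\mu(x_0)|}h\Big)^+,\qquad\ell_a(y)=\int_0^ab_h(u)\,(u-\varphi(y))\,du,\qquad a\in[-1,1].$$

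We may take $a^x=\mu(x)$. Since $0\le b_h\le1$,

$$R(x,a)=\int_{\mu(x)}^ab_h(u)(u-\mu(x))\,du\ \ge\ \frac12\Big(\int_{\mu(x)}^ab_h(u)\,du\Big)^2\ \ge\ \frac18\sup_y|\ell_a(y)-\ell_{a^x}(y)|^2.$$

The problem is therefore regular, with $H=b_h(\mu)\nabla\mu\nabla\mu^\top$.

Put $g=\nabla\mu^\top I^{-1}\nabla\mu$, and let $g_0>0$ be the maximum of $g$ on $\{x\in\mathcal X_0:\mu(x)=\mu(x_0)\}$. Then $\lambda=2e=b_h(\mu)\,g$, so $\Lambda\to g_0$ as $h\downarrow0$. Moreover,

$$R(x,a^z)\le\min\Big\{\tfrac12(\mu(z)-\mu(x))^2,\ h\,|\mu(z)-\mu(x)|\Big\}.$$

If $|z-x|\ge\sqrt h$, the second bound gives $\rho(z,x)\le C\sqrt h$. If $|z-x|<\sqrt h$, the regret vanishes unless $|\mu(x)-\mu(x_0)|\le C\sqrt h$. In that case the first bound gives $\rho(z,x)\le g(x)+o(1)\le g_0+o(1)$.

Hence $\Gamma\le\sup\rho+\sup e\le\frac32g_0+o(1)$. Together with (5), this gives $\Gamma/\Lambda\to3/2$. ∎
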